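# Optimization as Estimation with Near-Optimal High-Probability Regret for Every Gaussian Process Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimation strategy (EST) for Gaussian process bandits has regret of order $\sqrt{T\gamma_T}$ with high probability, up to data-dependent and logarithmic factors, provided its targets never fall below the maximum of the function. We modify the strategy and replace this bound by the best one that any strategy can achieve. Let $Q^*_\delta$ be the smallest regret attainable with probability $1-\delta$. For every Gaussian prior with bounded variances, at a fixed noise level, our strategy has regret at most $Q^*_{\delta/20}+1$ times a polylogarithmic factor, with probability $1-\delta$. It can be implemented in polynomial time and needs no knowledge of the maximum. If upper bounds on the maximum are available, one strategy achieves such a guarantee at all confidence levels together, up to an additive $\tilde O(\sqrt T)$ and the total slack of those bounds. We show that this is impossible without side information.

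## 1 Introduction

Bayesian optimization maximizes an expensive function by placing a Gaussian process (GP) prior on it and letting the posterior guide the evaluations. The search is usually run only once, so a guarantee that holds with a prescribed probability is often more useful than a bound on the mean.

Wang, Zhou and Jegelka [1] prove such a guarantee for their strategy EST. It assumes that the estimate of the maximum is always an upper bound on the true maximum. It also depends on the maximum information gain $\gamma_T$, which measures the cost of learning the whole function. Locating a maximizer can be far cheaper.

In this paper, we remove the assumption and replace the information gain by the optimal regret itself. Suppose that some strategy, of any computational cost, keeps its regret below $B$ except with probability $p$. We give an index rule that keeps its regret below $B$ times a polylogarithmic factor, except with probability $10p+\delta$. No smoothness, stationarity or independence is assumed. The rule has to differ from EST: on a three-point example, EST has regret $\Omega(\sqrt T)$ with constant probability, while our bound is polylogarithmic.

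We also identify what the assumption of [1] provides. With it, a single strategy competes at all confidence levels. Without it, every strategy loses a factor $T^{1/2-o(1)}$ at some level.

**Related work.** For general kernels, GP-UCB has regret $O(\sqrt{T\gamma_T\log(|\mathfrak X|T/\delta)})$ with probability $1-\delta$ [2]. EST with a sampled target has expected regret $O(\sqrt{T\gamma_T\log|\mathfrak X|})$ [3]. Sharper results concern particular kernels. Following Scarlett [4], high-probability bounds of $\tilde O(\sqrt T)$ were proved for the squared exponential kernel and for Matérn kernels with smoothness above 2 [5, 6]. Their dependence on the confidence level is not explicit. Zheng [7] obtains expected regret $O(\sqrt T\log\log T)$ for the squared exponential kernel.

Comparisons with an optimal policy are known for the expected number of mistakes in some independent bandits [8] and for adaptive submodular objectives [9]. Tradeoffs between mean and tail regret are studied in [10]. We know of no earlier efficient strategy that approximates the optimal regret quantile for every Gaussian prior.

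Our rule builds on several existing ideas. Ratios of regret to information come from [11], and staged variance reduction per unit cost from [12]. Variance reduction at likely maximizers appears in [13, 14], and designs for differences of values in [15]. Lemma A.1 is a relative form of the anti-concentration arguments in [16, 17]. Using a known optimal value to decide when to abandon an algorithm is familiar from model selection [18]. The main new step is Lemma 3.3.

### 1.1 Background and Notation

Let $\mathfrak X$ be a set of $N\ge2$ points; Section 5 treats continuous domains. Let $f\sim GP(\mu_0,k)$ with $k(x,x)\le1$. In round $t=1,\dots,T$, where $T\ge2$, we choose $x_t$ and observe $y_t=f(x_t)+\epsilon_t$. The noise variables are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

We write $\mu(x)$ and $\sigma^2(x)$ for the current posterior mean and variance, and $d(x,x')$ for the posterior standard deviation of $f(x)-f(x')$. Let
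$$m=\max_x f(x),\qquad \Delta(x)=m-f(x),\qquad R_T=\sum_{t=1}^T\Delta(x_t).$$
Our benchmarks are
$$p^*(B)=\inf_\pi\Pr[R_T^\pi>B],\qquad Q^*_\delta=\inf\{B\ge0:\ p^*(B)\le\delta\}.$$
Here $\pi$ ranges over all strategies that choose points from past observations. They may depend on the prior, $\sigma$, $T$ and $B$. Randomized strategies are mixtures of deterministic ones, so deterministic $\pi$ suffice.

### 1.2 Existing bounds for GP optimization

**EST.** Given a target $\hat m_t$, EST minimizes $(\hat m_t-\mu(x))/\sigma(x)$. Let $\nu^*$ be the largest of these minima over the rounds. Theorem 3.1 of [1] assumes $\hat m_t\ge m$ for all $t$. It concludes that, with probability at least $1-\delta$,
$$R_T\le\Big(\nu^*+\sqrt{2\log\tfrac{T}{2\delta}}\Big)\sqrt{CT\gamma_T},\qquad C=\frac{2}{\log(1+\sigma^{-2})}.\tag{1}$$
Here $\gamma_T$ is the largest mutual information between $f$ and $T$ observations. The theorem also bounds the sum of conditional expected regrets by $\nu^*\sqrt{CT\gamma_T}$.

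**GP-UCB.** This rule maximizes $\mu(x)+\lambda_t\sigma(x)$. Its analysis [2, Theorem 1] gives
$$Q^*_\delta=O\big(\sqrt{CT\gamma_T\log(NT/\delta)}\big).\tag{2}$$

## 2 Estimation under a regret budget

Our strategy, B-EST, takes a budget $B\ge1$ and a number $\delta\in(0,1/2]$. Corollary 3.2 shows how to obtain $B$ from the prior. Set
$$\ell=1000\sqrt{\log(NT/\delta)},\qquad \tau=\delta/\ell^3,\qquad \Lambda=(1+\sigma^{-2})\ell^{48}.$$

The strategy works in stages. Each stage has a fixed *anchor* $a\in\mathfrak X$ and an accuracy $\theta$, and acts as if $m\le f(a)+\theta$. It charges an evaluation at $x$ the cost
$$c(x)=\theta+|\mu(a)-\mu(x)|+d(x,a).$$

The stage also keeps an *incumbent* $b$, whose posterior mean is within $u=\theta/\ell^2$ of the largest. For $z\in\mathfrak X$ put $g_z=f(z)-f(b)$ and $d_z=d(z,b)$. For $s>0$, define the smoothed positive part
$$h(v,s)=\begin{cases}v+s,&v\ge0,\\ se^{v/s},&v<0.\end{cases}$$
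It is nondecreasing in $s$ and lies between $v_+$ and $v_++s$. Its logarithm is $(1/s)$-Lipschitz in $v$. With $r=\ell^6$, let
$$w_z=d_z^2\left(\frac{h(g_z,d_z/r)}{30u}\right)^{r},\qquad W_U=\sum_{z\in U}w_z,\qquad W=W_{\mathfrak X},$$
where $w_z=0$ if $d_z=0$. Our estimate of the argmax is given by the posterior expectations
$$P_z=\mathbb E\Big[\frac{w_z}{1+W}\Big],\qquad P=\sum_zP_z.$$
Thus $P_z$ is a smoothed probability that $z$ is the maximizer and beats $b$ by more than $30u$.

Let $\rho(x,z)$ be the posterior correlation between a noisy observation at $x$ and $g_z$, taken to be zero if $d_z=0$. An evaluation at $x$ multiplies $d_z^2$ by $1-\rho(x,z)^2$. We measure its usefulness by
$$\omega(x)=\frac{\sum_zP_z\,\rho(x,z)^2}{P+\tau}\in[0,1].$$

**Algorithm 1 (B-EST).** The algorithm halts as soon as it has made $T$ evaluations.

1. Set $a\gets\arg\max\mu_0$ and $\theta\gets2\ell$.
2. While $\theta>\ell^6B/T$, run a stage:
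   - (a) Set $b\gets a$ and $u\gets\theta/\ell^2$.
   - (b) If $\max\mu>\mu(b)+u$, set $b\gets\arg\max\mu$.
   - (c) Let $x$ minimize $c(x)/\omega(x)$. If this ratio is at most $\Lambda B$, evaluate $x$, update the posterior and return to (b).
   - (d) Otherwise end the stage, and set $a\gets b$ and $\theta\gets\theta/2$.
3. Evaluate $a$ in all remaining rounds.

### 2.1 Connections to EST

Both strategies minimize a shortfall from a target divided by a measure of uncertainty. The denominator of EST counts all uncertainty about $f(x)$. Ours counts only the part that helps to compare the incumbent with likely maximizers. The inequality $m\le f(a)+\theta$ takes the place of the assumption $m\le\hat m_t$, and we will bound the probability that it ever fails.

The proofs use only the following relaxed form of step (c):
$$c(x)\le2\Lambda B\,\omega(x)\ \text{ when $x$ is evaluated},\qquad \omega(x)\le\frac{2c(x)}{\Lambda B}\ \text{ for all $x$ when a stage ends}.\tag{3}$$

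## 3 Regret Bounds

We first bound the regret without any assumption on the maximum, and then add the assumption of [1]. Let
$$\Gamma=\ell^{20}\Lambda=O\big((1+\sigma^{-2})\log^{34}(NT/\delta)\big),$$
where the implied constant is absolute.

**Theorem 3.1.** *For every Gaussian prior with $k(x,x)\le1$, every $B\ge1$ and every $\delta\in(0,1/2]$, B-EST satisfies*
$$\Pr[R_T>\Gamma B]\le10\,p^*(B)+\delta .$$

**Corollary 3.2.** *Run B-EST with parameter $\delta/2$, and let $B$ be the smallest of $1,2,4,\dots$ for which $\Pr[R_T>\Gamma B]\le\delta$. Then, with probability at least $1-\delta$,*
$$R_T\le2\Gamma\,\big(Q^*_{\delta/20}+1\big).$$

*Proof.* By Theorem 3.1, every power of two $B\ge1$ with $B>Q^*_{\delta/20}$ meets the condition. ∎

Choosing this $B$ requires no evaluation of $f$. By definition, no strategy has a bound below $Q^*_\delta$ at confidence $1-\delta$. The corollary is therefore optimal for each prior, up to the factor $2\Gamma$, the additive 1 and the constant 20. By (2), it recovers the rate in (1) up to logarithms at fixed $\sigma$. Section 4 shows that it can be much smaller.

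The proof of Theorem 3.1 rests on two lemmas, proved in the supplement. The first says that a completed stage almost never goes wrong on an outcome where a competing strategy succeeds and is fairly sure of its success.

**Lemma 3.3.** *Suppose a stage with anchor $a$ and accuracy $\theta$ ends with incumbent $b$, and condition on the data at that moment. Let any deterministic strategy make $n=\lceil\ell^6B/\theta\rceil$ evaluations $x'_1,\dots,x'_n$ with fresh noise. Define*
$$\mathcal A=\{\Delta(a)\le\theta\},\qquad \mathcal S=\Big\{\sum_{i\le n}\Delta(x_i')\le B\Big\}.$$
*Let $\mathcal C$ be the event that $\mathcal S$ has conditional probability at least $2/3$ given these $n$ further observations. Then*
$$\Pr\big[\mathcal A\cap\mathcal S\cap\mathcal C\cap\{\Delta(b)>\theta/2\}\big]\le\frac{3}{\ell^2}\big(\Pr[\mathcal S^c]+\Pr[\mathcal A^c]\big)+400\tau .$$

The second lemma bounds the cost of a stage. Call a stage *regular* if every replacement of its incumbent satisfies $\mu(b)-\mu(a)\le\theta$ and $d(b,a)\le3\theta$ at the time of replacement.

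**Lemma 3.4.** *Outside an event of probability $\tau$, every regular stage with $\Delta(a)\le\theta$ incurs regret at most $4\ell^{18}\Lambda B$, whether or not the stage is completed.*

*Proof (Theorem 3.1).* Let $\theta_j=2\ell\cdot2^{-j}$, and let $a_0,a_1,\dots$ be the successive anchors. There are at most $J\le1+\log_2T\le\ell^2/1000$ stages. For each of them, $n_j=\lceil\ell^6B/\theta_j\rceil\le T$. Let $\mathcal E$ be the event that $\Delta(a_j)>\theta_j$ for some anchor that the algorithm reaches.

Fix a deterministic strategy $\pi$ and let $p=\Pr[R_T^\pi>B]$. For the analysis only, run $\pi$ on the same $f$ with independent noise. Let $q_j$ be the conditional probability of $\{R_T^\pi>B\}$ given

- the data of B-EST up to the end of stage $j$, or up to round $T$ if that comes first, and
- the first $n_j$ observations of $\pi$.

The sequence $q_0,q_1,\dots$, followed by the indicator of $\{R_T^\pi>B\}$, is a martingale with mean $p$. By the maximal inequality, it reaches $1/3$ with probability at most $3p$.

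If it stays below $1/3$, the events $\mathcal S$ and $\mathcal C$ hold for $\pi$ at the end of every completed stage. Also $\Pr[\Delta(a_0)>2\ell]\le\tau$ by a Gaussian union bound. If $a_{j+1}$ is the first anchor to violate its accuracy, then $\mathcal A$ holds in stage $j$, and that stage ends with $\Delta(b)>\theta_j/2$. Averaging Lemma 3.3 over the data and summing over stages gives
$$\Pr[\mathcal E]\le3p+\tau+J\Big(\frac{3}{\ell^2}\big(p+\Pr[\mathcal E]\big)+400\tau\Big).$$
Hence $\Pr[\mathcal E]\le3.1p+2\ell^2\tau$.

Next consider the posterior probability of $\mathcal E$ given the data of B-EST alone, followed by the indicator of $\mathcal E$. This martingale reaches $1/3$ with probability at most $3\Pr[\mathcal E]$. Suppose it does not. Then $\mathcal E$ does not occur, and we claim that all stages are regular.

Indeed, a new incumbent has $\mu(b)\ge\mu(a)$. If $\mu(b)-\mu(a)>\theta$ or $d(b,a)>3\theta$, then the Gaussian variable $f(b)-f(a)$ exceeds $\theta$ with posterior probability above $1/3$. That event implies $\mathcal E$, a contradiction.

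By Lemma 3.4, outside a further event of probability $\tau$, the stages cost at most $4J\ell^{18}\Lambda B$. Step 3 costs at most $T\theta\le\ell^6B$. The total is at most $\Gamma B$. The failure probability is at most
$$3\Pr[\mathcal E]+\tau\le9.3p+7\ell^2\tau\le10p+\delta.$$
Taking the infimum over $\pi$ completes the proof. ∎

Now suppose, as in [1], that targets $\hat m_t\ge m$ are available. Then no budget has to be chosen. *Restarted B-EST* makes runs $i=0,1,\dots$, where run $i$ executes B-EST from the prior with horizon $T$ and budget $2^i$. It is abandoned once the sum of $\hat m_t-y_t$ over its rounds exceeds $2^{i+1}\Gamma+\sigma\ell\sqrt T$. The first run with $2^i\ge T$ is never abandoned. Here $\delta$ only sets a floor on the failure probability, and can be any fixed negative power of $T$ that is at most $1/2$.

**Theorem 3.5.** *Assume $\hat m_t\ge m$ for all $t$, and $\sum_t(\hat m_t-m)\le\Xi$ for a constant $\Xi$ that need not be known. Then restarted B-EST satisfies, for every $B\ge1$,*
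$$\Pr\big[R_T>12\max(\Gamma B,\Xi)+\sigma\ell^3\sqrt T\big]\le10\,p^*(B)+2\delta .$$

*Proof.* Give each run its own noise sequence, and imagine it continued for $T$ rounds. By Gaussian union bounds, the following hold in all runs with probability at least $1-\delta$:

- Every partial sum of the noise has absolute value at most $\sigma\ell\sqrt T$.
- Every point that ever maximizes the posterior mean, and hence every anchor, has $\Delta\le2\ell$.
- Every evaluation in a stage has $f(a)-f(x)\le\ell c(x)$.

By (3) and $\omega\le1$, a single round of run $i$ then costs at most $2\ell+2^{i+1}\ell\Lambda\le2^i\Gamma$. Since $\hat m_t\ge m$, the abandonment rule limits the regret of run $i$ to $3\cdot2^i\Gamma+2\sigma\ell\sqrt T$. The run with $2^i\ge T$ obeys this bound too, because it only evaluates its first anchor.

Let $i^*$ be the smallest index with $2^{i^*}\ge\max(B,\Xi/\Gamma)$. By Theorem 3.1, run $i^*$ has regret at most $2^{i^*}\Gamma$ except with probability $10p^*(B)+\delta$. In that case its monitored sum never exceeds $2^{i^*}\Gamma+\Xi+\sigma\ell\sqrt T$, so no later run starts. There are at most $2+\log_2T$ runs, and summing their bounds gives the claim. ∎

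The slack $\Xi$ is also implicit in (1), whose proof bounds $\sum_t(\hat m_t-f(x_t))$.

Theorem 3.5 compares whole distributions, so it also covers expected regret. Take $\mu_0=0$ and $\delta=1/T$. Integrate the tail bound up to $2\ell T$, and use $R_T\le2T\max|f|$ beyond that point. For every strategy $\pi$, this gives
$$\mathbb E R_T\le120\,\Gamma\,(\mathbb ER_T^\pi+1)+12\,\Xi+\sigma\ell^3\sqrt T .$$

## 4 Examples

In both examples $\sigma=1$ and $T$ is large. The proofs are in the supplement.

### 4.1 An informative point that EST ignores

Let $Z\sim\mathcal N(0,1)$, and on three points let $f=(Z/\sqrt T,\ -Z/\sqrt T,\ Z-\log T)$.

**Proposition 4.1.** *For fixed $\delta$, we have $Q^*_\delta=O(\log T)$. Each of the following has $R_T\ge\sqrt T/4$ with probability at least $1/25$:*

- *EST with target $m$;*
- *EST with the posterior expectation of $m$ as target, computed exactly or under the independence approximation of [1];*
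- *GP-UCB with $0\le\lambda_t\le\frac12\log T$.*

At $\delta=1/50$, Corollary 3.2 thus gives a polylogarithmic bound, whereas no analysis of these rules can improve on order $\sqrt T$.

### 4.2 Confidence levels that conflict

Take one point with known value $0$ and $M=\lceil\sqrt T\rceil$ further points with independent $\mathcal N(-\beta,1)$ values. Choose $\beta\ge1$ so that $M\Pr[\mathcal N(-\beta,1)>1/\beta]=1/T$. Then $\beta\sim\sqrt{3\log T}$.

**Proposition 4.2.** *For this prior, $Q^*_\delta=0$ for fixed $\delta$, the optimal expected regret is $O(1)$, and $Q^*_\delta=O(\sqrt T\log^{3/2}T)$ for all $\delta\ge T^{-3/2}$. Yet every strategy satisfies*
$$\Pr[R_T\ge\sqrt T/2]\ge\frac13\qquad\text{or}\qquad\Pr[R_T\ge T/\beta]\ge\frac1{5T}.$$

So the strategy in Corollary 3.2 must depend on the confidence level. Moreover, that corollary cannot be obtained by optimizing the mean. Every strategy with expected regret $o(\sqrt T)$, including the Bayes-optimal one, misses the optimal bound at $\delta=1/(6T)$ by a factor $T^{1/2-o(1)}$.

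## 5 Discussion

**Computation.** Only the numbers $P_z$ lack a closed form, and each is the mean of a variable in $[0,1]$. Estimating them within $\tau/(4N\Lambda T)$ changes $\omega(x)$ by at most $1/(2\Lambda T)\le c(x)/(2\Lambda B)$, which preserves (3). By Hoeffding's inequality, a number of posterior samples polynomial in $N$, $T$, $1/\delta$ and $1+\sigma^{-2}$ achieves this throughout, except with probability $\delta$. Coupling with a version that replaces any inaccurate estimate by the exact value shows that Theorem 3.1 then holds with $2\delta$ in place of $\delta$.

Likewise, the budget in Corollary 3.2 can be found by simulating the $O(\log T)$ candidates on draws from the prior. Estimating their failure probabilities within a small multiple of $\delta$ changes only the constants.

**Discretization.** Let the domain be a cube of fixed dimension, with Hölder continuous mean and kernel. This includes all Matérn kernels. Put $\varepsilon=\min(1/T,\sigma\delta/\sqrt T)$. By Dudley's bound and Markov's inequality, there is a grid of size polynomial in $1/(\varepsilon\delta)$ such that rounding changes $f$ uniformly by at most $\varepsilon$, except with probability $\delta$.

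For such an $f$, rounding the queries of a strategy changes the law of its observations by at most $\sqrt T\varepsilon/(2\sigma)\le\delta$ in total variation. Hence $p^*_{\rm grid}(B+1)\le p^*(B)+2\delta$, and the regrets on the grid and on the cube differ by at most 1. Theorem 3.1 therefore carries over, with changed constants and $\log N=O(\log(T/\delta))$.

**Limitations.** The exponent 34 and the constants are far too large for practice, and we have not optimized them. For the smooth kernels treated in [4–7], we do not improve the known logarithmic factors. The factor $1+\sigma^{-2}$ excludes noiseless evaluations, and the prior must be known. The competitors in Theorem 3.5 do not see the targets.

## 6 Conclusion

We replaced the information-gain bound for EST by a bound in terms of the optimal regret quantile, valid for every Gaussian prior with bounded variances. At a prescribed confidence level, no upper bound on the maximum is needed. Such an upper bound makes it possible to compete at all confidence levels with one strategy.

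# Supplement

## A Proofs

Recall that $\ell\ge1000$, that $NT/\delta=e^{\ell^2/10^6}$, and that $u\ge1/T$ in every stage. Call an event *rare* if its probability is at most $e^{-\ell^2/3}$. Each event so called below is a union of at most $100NT^2$ events of probability at most $e^{-\ell^2/2}$. The union of all those used in one proof is therefore still rare. We also have
$$T\ell^8e^{-\ell^2/6}\le\tau.\tag{4}$$

Posterior means are martingales with conditionally Gaussian increments. Their predictable variation equals the decrease in posterior variance. For any martingale $L$ with such increments and $L_0=0$, the exponential supermartingale gives
$$\Pr\big[\exists i:\ L_i>\ell\sqrt v,\ \langle L\rangle_i\le v\big]\le e^{-\ell^2/2}.\tag{5}$$
The same bound holds for $-L$.

### A.1 Two auxiliary lemmas

**Lemma A.1.** *Let $(V_z)$ be a Gaussian vector with at most $N$ coordinates and standard deviations $e_z$. For $0<\alpha\le1/\ell$,*
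$$\Pr\Big[\max_zV_z\le0<\max_z(V_z+\alpha e_z)\Big]\le2\alpha\ell\,\Pr\Big[\max_zV_z>0\Big]+Ne^{-\ell^2/2}.$$

*Proof.* If a constant coordinate is positive, the left side is zero. Otherwise we may discard the constant coordinates. Write $Y_z=V_z/e_z=\beta_z+\langle v_z,\xi\rangle$, with unit vectors $v_z$ and a standard Gaussian vector $\xi$. Let $A_z$ be the set of $\xi$ for which $z$ is the first maximizer of $Y$ in a fixed order.

Translation by $\alpha v_z$ raises $Y_z$ by $\alpha$ and every other coordinate by at most $\alpha$. It therefore maps $A_z\cap\{Y_z>-\alpha,\ \langle v_z,\xi\rangle\le\ell\}$ into $A_z\cap\{Y_z>0\}$. On the first set, it lowers the Gaussian density by a factor of at most $e^{\alpha\ell+\alpha^2/2}\le1+2\alpha\ell$. Summing over $z$ gives
$$\Pr[\max Y>-\alpha]\le(1+2\alpha\ell)\Pr[\max Y>0]+Ne^{-\ell^2/2}.$$
Now subtract $\Pr[\max Y>0]$. ∎

For $U\subseteq\mathfrak X$ define
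$$F_U=\log(1+W_U),\qquad \Phi(U)=\mathbb EF_U,\qquad Z^*=\max_{z:\,d_z>0}\frac{|g_z-\mathbb Eg_z|}{d_z}.$$
The event $\{Z^*>\ell\}$ is rare, and $\|Z^*\|_2\le\ell$.

**Lemma A.2.** *If $\max\mu\le\mu(b)+u$, then $\|F_{\mathfrak X}\|_2\le\ell^8$, and for every $U$,*
$$\Phi(\mathfrak X)-\Phi(U)\le2\ell^8\sum_{z\notin U}P_z+\tau .$$

*Proof.* Since $d_z\le2$, we have $h(g_z,d_z/r)\le u+2Z^*+1$. Hence
$$F_{\mathfrak X}\le\log(5N)+r\log\big(T(1+Z^*)\big).$$
This gives the norm bound, and also $F_{\mathfrak X}\le\ell^8$ when $Z^*\le\ell$. By concavity of $\log(1+\cdot)$,
$$F_{\mathfrak X}-F_U\le\frac{W-W_U}{W}\,F_{\mathfrak X}\le(1+F_{\mathfrak X})\,\frac{W-W_U}{1+W}.$$
Take expectations on $\{Z^*\le\ell\}$. On the complement, use Cauchy–Schwarz and (4). ∎

### A.2 Proof of Lemma 3.3

The quantities $\mu,d_z,c,\omega,P_z$, all covariances and the set function $\Phi$ refer to the posterior at the end of the stage. They stay fixed throughout the proof. In particular, $\mathbb Eg_z\le u$ for all $z$. Let $\mathcal G_i$ be generated by the first $i$ further observations, and put
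$$\chi=\Pr[\mathcal S^c]+\Pr[\mathcal A^c].$$

**Step 1: a successful competitor has small total cost.** Let $\tilde n$ be the largest $i\le n$ with $\sum_{l\le i}c(x_l')\le6\ell^{10}B$. The event $\{i\le\tilde n\}$ belongs to $\mathcal G_{i-1}$.

Apply Lemma A.1 to $V_z=f(z)-f(a)-\theta$ with $\alpha=\ell^{-3}$. On $\mathcal A$, apart from an event of probability at most $2\ell^{-2}\chi+Ne^{-\ell^2/2}$, every $z$ satisfies
$$d(z,a)\le\ell^3\big(\theta+f(a)-f(z)\big)\le\ell^3\big(\theta+\Delta(z)\big).$$
On $\mathcal A$ we also have $|f(z)-f(a)|\le\theta+\Delta(z)$. Outside a rare event, $|\mu(z)-\mu(a)|\le|f(z)-f(a)|+\ell\,d(z,a)$ for all $z$. Together these give $c(z)\le2\ell^4(\theta+\Delta(z))$.

On $\mathcal S$, the total cost is then at most $2\ell^4(n\theta+B)\le6\ell^{10}B$. Therefore
$$\Pr[\mathcal A\cap\mathcal S\cap\{\tilde n<n\}]\le2\ell^{-2}\chi+e^{-\ell^2/3}.\tag{6}$$

**Step 2: an adaptive competitor learns about little of the weight.** Put $\kappa=\ell^{-13}/2$ and
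$$U_i=\Big\{z:\ \sigma^{-2}\sum_{l\le\min(i,\tilde n)}\operatorname{Cov}\big(f(x),g_z\big)^2\big|_{x=x'_l}\le\kappa^2d_z^2\Big\}.$$
Then $U_0=\mathfrak X$, the sets decrease, and $U_i$ is $\mathcal G_{i-1}$-measurable. For $i\le\tilde n$, the Gaussian conditioning formula shows that the displayed sum, with its factor $\sigma^{-2}$, bounds $d_z^2-\operatorname{Var}(g_z\mid\mathcal G_i)$. By (5), outside a rare event,
$$\big|\mathbb E[g_z\mid\mathcal G_i]-\mathbb Eg_z\big|\le\ell\kappa d_z\qquad\text{for all }i\le\tilde n,\ z\in U_i.\tag{7}$$
Let $D=\mathbb E[F_{\mathfrak X}-F_{U_n}]$. We claim that
$$D\le\ell^{-3}P+10\tau.\tag{8}$$

The difficulty is that $U_n$ depends on $g$. We remove this dependence one round at a time. Fix $i$. Given $\mathcal G_{i-1}$, draw an independent centered Gaussian vector $\zeta$ with covariance $\operatorname{Cov}(g)-\operatorname{Cov}(g\mid\mathcal G_{i-1})$, and set
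$$\tilde g=g-\mathbb E[g\mid\mathcal G_{i-1}]+\mathbb Eg+\zeta .$$
The conditional law of $\tilde g$ given $\mathcal G_{i-1}$ is the original law of $g$.

If $i>\tilde n$, then $U_i=U_{i-1}$. If $i\le\tilde n$, then outside a rare event
$$|\tilde g_z-g_z|\le2\ell\kappa d_z=d_z/r^2\qquad\text{for all }z\in U_{i-1}.$$
By the Lipschitz property of $\log h$, replacing $g$ by $\tilde g$ changes each of these weights $w_z$ by a factor in $[1/e,e]$. Now
$$F_{U_{i-1}}-F_{U_i}=\log\Big(1+\frac{W_{U_{i-1}\setminus U_i}}{1+W_{U_i}}\Big),$$
and $\log(1+e^2v)\le e^2\log(1+v)$ for $v\ge0$. So this increment at $g$ is at most $e^2$ times its value at $\tilde g$. The latter has conditional mean $\Phi(U_{i-1})-\Phi(U_i)$.

On the rare event, bound the increment by $F_{\mathfrak X}$. Summing over $i$ and using Lemma A.2, Cauchy–Schwarz and (4), we obtain
$$D\le e^2\,\mathbb E\big[\Phi(\mathfrak X)-\Phi(U_n)\big]+\tau\le2e^2\ell^8\,\mathbb E\sum_{z\notin U_n}P_z+9\tau .$$
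Since $\sigma^2(x)\le1$, we have $\sigma^{-2}\operatorname{Cov}(f(x),g_z)^2\le(1+\sigma^{-2})\rho(x,z)^2d_z^2$. The definition of $U_n$, the stopping condition in (3) and the definition of $\tilde n$ give
$$\sum_{z\notin U_n}P_z\le\frac{1+\sigma^{-2}}{\kappa^2}(P+\tau)\sum_{i\le\tilde n}\omega(x_i')\le48\,\ell^{-12}(P+\tau).$$
As $96e^2\le\ell$, this proves (8).

**Step 3: points of $U_n$ rarely tie with a successful competitor.** Let
$$G=\frac1n\sum_{i\le n}g_{x_i'},\qquad \varepsilon=\ell^{-4},\qquad s=\varepsilon u=\theta/\ell^6,\qquad h_z=h(g_z,d_z/r).$$
We always have $G\le\max g=\Delta(b)$. On $\mathcal S$ we have $\max g\le G+s$. Define the tie event
$$\mathcal T=\big\{\exists z\in U_n:\ h_z>15u\ \text{ and }\ h_z>(1-\varepsilon)G\big\}.$$

Write $\Pr'$ for probability given $\mathcal G_n$. Under $\Pr'$, the vector $(g,G)$ is Gaussian. Let $\bar G$ be the conditional mean of $G$, and let $q=\Pr'[\mathcal S^c]$. Let $\mathcal R\in\mathcal G_n$ be the event that $\tilde n=n$ and (7) holds. We claim that on $\mathcal R\cap\mathcal C$,
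$$\Pr{}'[\mathcal S\cap\mathcal T]\le\frac q{20}+q\,\mathbf 1\{\bar G<4u\}+e^{-\ell^2/3}.\tag{9}$$

Put $v=\max(\bar G,u)$. Since $\max g\ge0$, we have $\Pr'[G<-s]\le q\le1/3$. The conditional standard deviation of $G$ is thus at most $2.4(\bar G+s)\le3v$. Let $e_z$ be the conditional standard deviation of $V_z=g_z-G-s$. Outside a conditionally rare event, each $V_z$ is within $\ell e_z$ of its conditional mean, and
$$G\le4\ell v.\tag{10}$$

Suppose $z$ witnesses $\mathcal T$. If $g_z\ge0$, then $g_z=h_z-d_z/r$. If $g_z<0$, then $1/T<h_z\le d_z/r\le1$, which gives $g_z\ge-(d_z/r)\log T$. In both cases $g_z\ge h_z-\varepsilon d_z$. With (10), this yields
$$V_z>-\varepsilon(5\ell v+d_z).\tag{11}$$
There are three cases.

1. *$d_z\ge12v$.* Since $z\in U_n$, the conditional standard deviation of $g_z$ is at least $d_z/2$. So $e_z\ge d_z/2-3v\ge d_z/4$, and (11) gives $V_z>-4\ell^{-3}e_z$.

2. *$d_z<12v$ and $\bar G\ge4u$.* Here $v=\bar G$. By (7), the conditional mean of $g_z$ is at most $u+\ell\kappa d_z\le v/2$, so that of $V_z$ is at most $-v/2$. By (11), $V_z>-6\ell^{-3}v\ge-v/4$. Hence $\ell e_z\ge v/4$, and $V_z>-24\ell^{-2}e_z$.

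3. *$d_z<12v$ and $\bar G<4u$.* Here $g_z>15u-48\varepsilon u\ge14u$. On $\mathcal S$, this gives $G\ge14u-s>2\bar G+s$. By Gaussian symmetry, that event has conditional probability $\Pr'[G<-s]\le q$.

On $\mathcal S$ we have $\max V\le0$, so $\Pr'[\max V>0]\le q$. Lemma A.1 with $\alpha=24\ell^{-2}$ bounds the first two cases together by $48q/\ell+Ne^{-\ell^2/2}$. This proves (9).

**Step 4: without a tie, most of the weight lies outside $U_n$.** Suppose $Z^*\le\ell$ and $\mathcal T$ does not occur. Let $x^*$ maximize $f$. If $g_{x^*}>15u$, then $d_{x^*}\ge14u/\ell\ge1/(T\ell)$.

Each $z\in U_n$ with $d_z>0$ falls into one of two cases. If $h_z\le15u$, then $w_z\le4\cdot2^{-r}$. Otherwise $15u<h_z\le(1-\varepsilon)g_{x^*}$, and
$$\frac{w_z}{w_{x^*}}\le4T^2\ell^2(1-\varepsilon)^r\le4T^2\ell^2e^{-\ell^2}\le\frac1{4N}.$$
So $W_{U_n}\le W/4+4N2^{-r}$, which is at most $W/2$ when $W\ge\tau$. In that case
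$$F_{\mathfrak X}-F_{U_n}\ge\log\frac{1+W}{1+W/2}\ge\frac14\min(1,W).\tag{12}$$

**Step 5: conclusion.** Since $P\le\mathbb E\min(1,W)$, inequality (12) gives
$$P\le4D+\Pr[\mathcal T]+\tau+e^{-\ell^2/3}.$$
On $\mathcal R$ we have $\Pr'[\mathcal S\cap\mathcal T]\le3q+e^{-\ell^2/3}$. This follows from (9) when $q\le1/3$ and is trivial otherwise. Also $\mathbb Eq\le\chi$. By (6) and (7),
$$\Pr[\mathcal S^c\cup\mathcal R^c]\le2\chi+2e^{-\ell^2/3}.$$
Hence $P\le4D+5\chi+2\tau$. Combining this with (8) gives
$$D\le6\ell^{-3}\chi+11\tau.\tag{13}$$

Let $\mathcal H=\mathcal R\cap\mathcal C\cap\{\bar G\ge60u\}$. On $\mathcal H$, inequality (9) gives
$$\Pr{}'\big[\{G\ge60u\}\setminus\mathcal T\big]\ge\frac12-\frac13-\frac1{60}-e^{-\ell^2/3}\ge\frac17 .$$
If $G\ge60u$ and $Z^*\le\ell$, then $W\ge w_{x^*}\ge(T\ell)^{-2}2^r\ge1$. If there is also no tie, the left side of (12) is at least $1/4$. Therefore
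$$\Pr[\mathcal H]\le28D+7e^{-\ell^2/3}.$$

On $\mathcal S\cap\mathcal R\cap\mathcal C\cap\{\bar G<60u\}$, outside a rare event, (10) gives
$$\Delta(b)\le G+s\le241\,\ell u\le\theta/2.$$
So the event in the lemma is contained in the union of $\mathcal H$, the event in (6), and a rare event. By (13), its probability is at most
$$2\ell^{-2}\chi+28D+\tau\le3\ell^{-2}\chi+400\tau.\qquad∎$$

### A.3 Proof of Lemma 3.4

An *epoch* is a maximal part of a stage with a fixed incumbent.

**One epoch.** An evaluation at $x$ multiplies $d_z^2$ by $1-\rho(x,z)^2$, whatever value is observed. For each fixed $f$, it therefore multiplies $w_z$ by at most this factor. By concavity, $F_{\mathfrak X}$ falls by at least $\sum_z\rho(x,z)^2w_z/(1+W)$.

Let $\Psi=\Phi(\mathfrak X)+\tau$, and let $\Psi'$ be its value after the observation, with the same $b$ and $u$. Lemma A.2 with $U=\emptyset$ gives $\Psi\le2\ell^8(P+\tau)$. By the tower property,
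$$\mathbb E[\Psi'\mid\text{past}]\le\Psi-(P+\tau)\,\omega(x)\le\Psi\,e^{-\omega(x)/(2\ell^8)}.$$
So $\Psi\exp\big(\sum\omega(x_t)/(2\ell^8)\big)$ is a nonnegative supermartingale during the epoch. It starts below $2\ell^8$, and $\Psi\ge\tau$ throughout. The maximal inequality gives
$$\Pr\Big[\sum_{t\text{ in the epoch}}\omega(x_t)>2\ell^{10}\Big]\le2\ell^8\tau^{-1}e^{-\ell^2}\le e^{-\ell^2/2}.$$
At most $T$ epochs contain an evaluation. Outside a rare event, the sum is thus at most $2\ell^{10}$ in every epoch.

**The number of epochs.** During a stage, $\mu(b)-\mu(a)$ starts at zero and jumps by more than $u$ at each replacement of $b$. Its other changes form a martingale $L$ with conditionally Gaussian increments. In a regular stage, each epoch adds at most $9\theta^2$ to $\langle L\rangle$.

Let $K=\lceil16\ell^6\rceil$. By (5), outside a rare event, a $K$-th replacement in a regular stage would imply
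$$Ku<\theta+3\ell\theta\sqrt K\le4\ell\theta\sqrt K.$$
This means $K<16\ell^6$, a contradiction. So a regular stage has at most $K\le\ell^7$ epochs.

**The regret.** Outside a rare event, every evaluation in a stage satisfies
$$f(a)-f(x_t)\le|\mu(a)-\mu(x_t)|+\ell\,d(x_t,a).$$
If $\Delta(a)\le\theta$, then (3) gives $\Delta(x_t)\le\ell c(x_t)\le2\ell\Lambda B\,\omega(x_t)$. The stage therefore costs at most
$$\ell^7\cdot2\ell^{10}\cdot2\ell\Lambda B=4\ell^{18}\Lambda B.\qquad∎$$

### A.4 Proofs from Section 4

*Proof (Proposition 4.1).* A number of evaluations of the third point that depends only on $\delta$ identifies the sign of $Z$ with probability $1-\delta/2$. Then play the corresponding one of the first two points. When the sign is correct and $|Z|\le\log T$, the total regret is $O(\log T)$.

Now consider any strategy confined to the first two points, even one that knows $|Z|$. Given $|Z|=z\in[1/4,1/2]$, the laws of its observations under the two signs have Kullback–Leibler divergence $2z^2\le1/2$. By Pinsker's inequality, with probability at least $1/4$ it plays the wrong point at least $T/2$ times. This costs at least $\sqrt T/4$. Since $\Pr[1/4\le|Z|\le1/2]>0.18$, the unconditional probability exceeds $0.045$.

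It remains to show that the listed strategies avoid the third point with probability $1-o(1)$. By Doob's inequality, with that probability $Z$ and all its posterior means have absolute value at most $\frac1{10}\log T$. Work on this event.

The upper confidence bound of the third point is then negative, while one of the other two is nonnegative. So GP-UCB avoids the third point.

Both versions of the posterior expected maximum lie between $\max\mu\ge0$ and $\max\mu+\sum_x\mathbb E(f(x)-\max\mu)_+$. Hence all three EST targets lie in $[0,\log T/(2\sqrt T)]$. Let $v$ be the posterior variance of $Z$. One of the first two points has EST index at most $0.5\log T/\sqrt v$. The third has index at least $0.9\log T/\sqrt v$, so EST avoids it too. ∎

*Proof (Proposition 4.2).* Call the $M$ random points *hidden*, and let $Y\sim\mathcal N(-\beta,1)$. Gaussian tail estimates give
$$M\Pr[Y>0]=O(1/T),\qquad M\,\mathbb EY_+=O(1/T),\qquad M\Pr[Y>-1]=T^{-1+o(1)}.$$
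Always playing the known point proves the first two claims.

For the third, evaluate each hidden point $\lceil100\log T\rceil$ times, and keep those whose average exceeds $-1/2$. Except with probability $T^{-2+o(1)}$, this costs $O(\sqrt T\log^{3/2}T)$, keeps every positive point, and keeps at most one point.

Play the kept point, if there is one, until the average of its $i$ new observations falls below $-\sqrt{8\log T/i}$. Then play the known point. Except with probability $2T^{-3}$, all these averages are within $\sqrt{8\log T/i}$ of the true value. A positive point is then never dropped. A point of value $-v\in(-1,0)$ costs at most
$$\min\big(Tv,\ 32\log T/v+1\big)=O(\sqrt{T\log T}).$$

For the last claim, let $H$ be the set of hidden points that a strategy ever evaluates. With probability $1-o(1)$, all hidden values are at most $-1$. So if $\Pr[|H|\ge M/2]\ge1/2$, then $R_T\ge\sqrt T/2$ with probability at least $1/3$.

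Otherwise $\sum_z\Pr[z\notin H]\ge M/4$, where the sum is over hidden points. The event $\{z\notin H\}$ is independent of $f(z)$. For each hidden $z$, consider the event that $z\notin H$, that $f(z)>1/\beta$, and that no other hidden value is positive. These events are disjoint, and their total probability is at least
$$\frac1{4T}-O(T^{-2})\ge\frac1{5T}.$$
On each of them, $R_T\ge T/\beta$. ∎
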